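# Worst-Case Bounds for Transformed Density Rejection with Any Number of Tangents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transformed density rejection builds a hat for a bounded density $f$ from tangents of a concave function $T(f(x))$. Hörmann proved a uniform bound for the expected number of iterations with three tangents. We extend it to any number of tangents in two ways. First, for tangents at the mode and at $n$ prescribed levels on each side, we find the exact worst case and the unique best levels. Second, for $T_0(x)=\log x$ and $T_c(x)=-x^c$, $-1<c<0$, we show that $N\ge4$ tangents adapted to $f$ always give at most $1+\pi^2/(6(1+c)(N-3)^2)$ expected iterations. For fixed $c$ this bound is best possible up to $O(N^{-3})$. Up to location and scale, exactly one density attains its leading term. In the log-concave case that density is proportional to $\cos^2x$ on $(-\pi/2,\pi/2)$.

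**AMS Subject Classification:** 65C10, 41A44, 52A27.

**Key Words and Phrases:** Rejection method, log-concave distributions, T-concave distributions, universal method, worst-case analysis

## 1. Introduction

A universal generator should come with a guarantee that holds for the whole class of distributions it accepts. For transformed density rejection this guarantee is Theorem 1 of Hörmann [9]. With one tangent at the mode and a well-chosen one on each side, the expected number of iterations is at most a constant $t_o$. This constant is $e/(e-1)$ for log-concave densities and 2 for $T(x)=-1/\sqrt x$. The log-concave construction goes back to Devroye [2, Chapter VII.2.6], and its guarantee is still in use (see [3], [13]).

Implementations usually take many more tangents ([5], [7], [10, Chapter 4]). For a fixed, sufficiently regular density, $N$ tangents give an excess area of order $N^{-2}$ ([10], [12]), and asymptotically optimal points of contact are described in [1]. Log-concave densities also have piecewise linear approximations with $L^1$ error $O(N^{-2})$ uniformly over the class [4, Theorem 12], but these are not hats and the constant is unspecified. For $T(x)=-1/\sqrt x$, uniform bounds follow from results on circumscribed polygons ([6], [11]), and they give the sharp leading term for that transformation. We know of no corresponding result for the logarithm or for any other transformation.

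This paper determines the worst case for any number of tangents, exactly when the levels of contact are prescribed, and up to $O(N^{-3})$ for the family $T_c$ when the tangents are free. No smoothness of the density is assumed. Two ideas are borrowed. Averaging over a rotating system of equally spaced angles is the device of Sas [15] and Fejes Tóth [6] for polygons. Equalizing the errors of a piecewise linear bound is a standard minimax principle, used for Jensen-type bounds in [14].

Section 2 treats prescribed levels for a general transformation. Section 3 evaluates the resulting constants for $T_c$ and proves the inequality on which the later upper bounds rest. Section 4 gives a universal algorithm, its uniform bound and the worst density. Section 5 compares the bounds with earlier ones.

## 2. Tangents at prescribed levels

Let $f$ be a bounded, upper semicontinuous density with mode $m$, and put $h(x)=T(f(x))$. We assume the conditions of [9]:

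a) $\lim_{x\to0}T(x)=-\infty$;

b) $T$ is differentiable and $T'>0$;

c) $g(y)=T^{-1}(h(m)-y)$ is integrable on $[0,\infty)$;

d) $h$ is concave.

If $l$ is a minimum of tangents of $h$, then $T^{-1}(l)$ is a hat for $f$, and its area is the expected number of iterations. A vertical tangent at an end of the support cuts the hat off there. Such tangents are allowed and are counted.

We call $y$ the *depth* of the level $h(m)-y$, and set
$$w=-g',\qquad G(a)=\int_0^a g(y)\,dy=\int_0^\infty\min(y,a)\,w(y)\,dy .$$
The function $G$ is bounded, strictly increasing and strictly concave. It depends only on $T$ and $f(m)$.

The right half of $f$ is described by its *width*
$$r(y)=\sup\{x-m:\ h(x)\ge h(m)-y\},\qquad y\ge0,$$
and the left half is treated in the same way. The width is continuous, nonnegative, nondecreasing and concave. Hence there is a measure $\mu$ on $(0,\infty]$ with
$$r(y)=r(0)+\int\min(y,a)\,\mu(da).\tag{1}$$
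On $(0,\infty)$ it equals $-r''$, and its atom at $\infty$ is the limiting slope of $r$. Integration over level sets gives
$$\int_m^\infty f(x)\,dx=\int_0^\infty r(y)w(y)\,dy=r(0)g(0)+\int G(a)\,\mu(da).\tag{2}$$

A supporting line of $r$ at $\tau>0$ corresponds to a tangent of $h$ at $m+r(\tau)$, which we call a *tangent at depth $\tau$*. If the line has positive slope, then $f(m+r(\tau))=g(\tau)$. If its slope is zero, the tangent is the vertical one at the end of the support. Suppose that the hat also uses the horizontal tangent at the mode. Then its width $\hat r$ is the minimum of the chosen supporting lines, and the two sides do not interact.

Now prescribe depths $0<\tau_1<\dots<\tau_n<\infty$ and put $\tau_0=0$, $\tau_{n+1}=\infty$. Take the tangent at the mode and, on each side, a tangent at every $\tau_i$ with $1\le i\le n$. This makes $2n+1$ tangents. The secants joining $(m,h(m))$ and the points $(m+r(\tau_i),h(m)-\tau_i)$ in order, with their counterparts on the left, give the usual squeeze.

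Let $G_\tau$ be the piecewise linear interpolant of $G$ at $\tau_0,\dots,\tau_n$, continued as a constant after $\tau_n$. Define
$$R(\tau)=\sup_{a>0}\frac{G(a)}{G_\tau(a)}=\max_{0\le i\le n}R(\tau_i,\tau_{i+1}),$$
where $R(\tau_i,\tau_{i+1})$ is the supremum over the indicated interval. In particular
$$R(0,v)=\frac{g(0)v}{G(v)},\qquad R(u,\infty)=\frac{G(\infty)}{G(u)} .$$

**Theorem 1:** Fix $T$ and the value $f(m)$, and assume a) to d).

(i) The area below the hat is at most $R(\tau)$ times the area below the squeeze. The supremum of the expected number of iterations over all such densities equals $R(\tau)$. This remains true if only densities positive on the whole line are admitted.

(ii) For each $n\ge1$, exactly one list of $n$ depths minimizes $R(\tau)$. It is characterized by
$$R(0,\tau_1)=R(\tau_1,\tau_2)=\dots=R(\tau_n,\infty).\tag{3}$$
We denote this common value by $t_n$.

**Proof:** For a function $s$ let $Is$ be the piecewise linear function through $(0,0)$ and the points $(\tau_i,s(\tau_i))$, $1\le i\le n$, constant after $\tau_n$. The operator $I$ is linear, and $Ir\le r$ is the width of the squeeze.

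If $a=p\tau_i+(1-p)\tau_{i+1}$ with $0\le i<n$ and $0\le p\le1$, then
$$I\min(\cdot,a)=p\min(\cdot,\tau_i)+(1-p)\min(\cdot,\tau_{i+1}).$$
If $a\ge\tau_n$, then $I\min(\cdot,a)=\min(\cdot,\tau_n)$. In both cases $\int (I\min(\cdot,a))\,w=G_\tau(a)$. Also $\int (I1)\,w=G(\tau_1)/\tau_1$. Thus
$$\int s\,w\le R(\tau)\int(Is)\,w$$
holds for $s=1$ and for every $s=\min(\cdot,a)$ with $0<a\le\infty$. The width $\hat r$ of the hat has a representation (1), so the inequality holds for $s=\hat r$. Since $\hat r(\tau_i)=r(\tau_i)$, we have $I\hat r=Ir$. Adding the two sides proves the upper bound.

For sharpness we use symmetric densities whose width is a constant multiple of one of the following functions.

- Let $r=\min(\cdot,a)$ with $a<\tau_1$. Then $\hat r=a$, and the ratio of areas is $g(0)a/G(a)$. It tends to $R(0,\tau_1)$ as $a\uparrow\tau_1$.
- Let $r=\min(\cdot,a)$ with $a>\tau_n$. Then $\hat r(y)=y$, and the ratio is $G(\infty)/G(a)$. It tends to $R(\tau_n,\infty)$ as $a\downarrow\tau_n$.
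- For $1\le i<n$ let $\tau_i<a'<a<a''<\tau_{i+1}$ and $a=pa'+(1-p)a''$. Take $r=p\min(\cdot,a')+(1-p)\min(\cdot,a'')$. Then $\hat r=\min(\cdot,a)$, and the ratio is $G(a)/(pG(a')+(1-p)G(a''))$. It tends to $G(a)/G_\tau(a)$ as $a'\downarrow\tau_i$ and $a''\uparrow\tau_{i+1}$.

Adding a small multiple of $y$ to $r$ adds the same term to $\hat r$ and makes the density positive everywhere. This proves (i).

As $G$ is increasing and strictly concave, $R(u,v)$ increases strictly when $[u,v]$ is enlarged. It is continuous for $0<u<v\le\infty$ and tends to 1 as $v\downarrow u$. For $\alpha>1$ define $\tau_1(\alpha),\dots,\tau_n(\alpha)$ successively by $R(\tau_i,\tau_{i+1})=\alpha$, taking the value $\infty$ once no finite solution exists. These are continuous nondecreasing functions of $\alpha$ with values in $(0,\infty]$. They tend to 0 as $\alpha\downarrow1$ and to $\infty$ as $\alpha\to\infty$. Hence $G(\infty)/G(\tau_n(\alpha))=\alpha$ for some $\alpha>1$. For this $\alpha$ the depths are finite and solve (3).

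Let $\tau'$ be any other list. Some interval $[\tau'_i,\tau'_{i+1}]$ strictly contains $[\tau_i,\tau_{i+1}]$. Indeed, take the first $i$ with $\tau'_{i+1}>\tau_{i+1}$ or, if there is none, the last $i$ with $\tau'_i<\tau_i$. Therefore $R(\tau')>R(\tau)$. □

**Remark:** For $n=1$, equation (3) gives $\tau_1=G(\infty)/g(0)$. This is condition $(*)$ in Theorem 1 of [9], and with the normalization $f(m)=1$ used there we get $t_1=t_o$. Hörmann's bound is therefore the first member of the sequence $t_n$. It even bounds the ratio of hat area to squeeze area.

## 3. The transformations $T_c$

From now on $T=T_c$, where $T_0(x)=\log x$ and $T_c(x)=-x^c$ for $-1<c<0$. We write
$$\beta=\frac1{1+c}\ge1 .$$
Changing the scale of $x$, or replacing $T$ by an increasing affine function of $T$, does not affect ratios of areas. So we may assume $f(m)=1$ and $g(y)=(1-cy)^{1/c}$, read as $e^{-y}$ for $c=0$. In particular $t_n$ depends only on $c$.

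To each depth $y\in[0,\infty]$ we assign the *angle* $\theta\in[0,\pi/2]$ given by $\cos^2\theta=g(y)^{1+c}$. Then
$$g=\cos^{2\beta}\theta,\qquad G=\beta\sin^2\theta,\qquad w=\cos^{4\beta-2}\theta,\qquad \frac{dy}{d\theta}=2\beta\sin\theta\cos^{1-2\beta}\theta.\tag{4}$$
The tangent of $G$ at $u$ is
$$L_u(a)=G(u)+g(u)(a-u)=\int_0^u y\,w(y)\,dy+a\,g(u),\qquad L_\infty(a)=G(\infty).\tag{5}$$
If $u$ has angle $\vartheta$ and $0<a<\infty$ has angle $\theta$, substitution of (4) gives
$$D(\vartheta,\theta):=\frac{L_u(a)}{G(a)}-1=\cot^2\theta\;\Psi\!\left(\frac{\cos\vartheta}{\cos\theta}\right),\qquad \Psi(\rho)=\frac{\rho^{2\beta}-\beta\rho^2+\beta-1}{\beta-1}.\tag{6}$$
For $\beta=1$ we read $\Psi(\rho)=2\rho^2\log\rho-\rho^2+1$. As a function of $\vartheta$, $D$ decreases strictly to 0 on $[0,\theta]$ and increases strictly on $[\theta,\pi/2]$.

By (5), two tangents $L_u$ and $L_v$ meet at the centroid of $[u,v]$ for the weight $w$. Let $z$, $z'$ and $\bar z$ be the values of $\cos^2\theta$ at $u$, at $v$ and at this centroid. Then (6) gives
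$$\bar z=\left(\frac{z^\beta-z'^\beta}{\beta(z-z')}\right)^{1/(\beta-1)},\quad\text{and for }\beta=1\quad \bar z=\exp\left(\frac{z\log z-z'\log z'}{z-z'}-1\right).\tag{7}$$

The next lemma shows that, on the scale of angles, one bound for the error holds at all depths.

**Lemma 1:** If $0\le\vartheta_1<\theta<\vartheta_2\le\pi/2$ and $D(\vartheta_1,\theta)=D(\vartheta_2,\theta)=\varepsilon$, then
$$\varepsilon\le\frac\beta2(\vartheta_2-\vartheta_1)^2 .$$

**Proof:** Write $\cos\vartheta_1=(1+A)\cos\theta$ and $\cos\vartheta_2=(1-B)\cos\theta$. Put $q=\cot^2\theta$ and $P=\Psi(1+A)=\Psi(1-B)$, so that $\varepsilon=qP$. It suffices to prove
$$P\le2\beta AB\qquad\text{and}\qquad4qAB\le(\vartheta_2-\vartheta_1)^2.\tag{8}$$

We have $\Psi(1)=\Psi'(1)=0$ and $\Psi'''(\rho)=4\beta(2\beta-1)\rho^{2\beta-3}>0$. Hence
$$\frac{\Psi(\rho)}{(\rho-1)^2}=\int_0^1(1-s)\,\Psi''(1+s(\rho-1))\,ds$$
is increasing. It follows that $\Psi(\rho)\le P(\rho-1)^2/A^2$ on $[1,1+A]$ and $\Psi(\rho)\ge P(\rho-1)^2/B^2$ on $[1-B,1]$.

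Let $\Lambda$ be the tent function on $[1-B,1+A]$ with peak $\Lambda(1)=1$. Integration by parts gives
$$\int\Lambda\Psi'=\frac1A\int_1^{1+A}\Psi-\frac1B\int_{1-B}^1\Psi\le\frac P3-\frac P3=0,\qquad\int\Lambda\Psi''=\frac PA+\frac PB .$$
This is valid also for $B=1$, since $\Psi''$ is integrable at 0. By differentiation, and because $\Psi'$ has the sign of $\rho-1$,
$$\Psi''=4\beta+(2\beta-1)\frac{\Psi'}\rho\le4\beta+(2\beta-1)\Psi' .$$
Multiplying by $\Lambda$ and integrating, we get $P/A+P/B\le2\beta(A+B)$. This is the first inequality in (8).

For the second, substitute $\cos\vartheta=\rho\cos\theta$ and use $\rho^2-1\ge2(\rho-1)$:
$$\vartheta_2-\vartheta_1=\int_{1-B}^{1+A}\frac{\sqrt q\,d\rho}{\sqrt{1-q(\rho^2-1)}}\ge\int_{1-B}^{1+A}\frac{\sqrt q\,d\rho}{\sqrt{1-2q(\rho-1)}}=\frac{Y-X}{\sqrt q},$$
where $X=\sqrt{1-2qA}$ and $Y=\sqrt{1+2qB}$. Finally,
$$(Y-X)^2=(1-X^2)(Y^2-1)+(1-XY)^2\ge4q^2AB.\qquad\square$$

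**Theorem 2:** (i) For $-1<c\le0$ we have $t_n\le1+\beta\pi^2/(8n^2)$ for all $n\ge1$, and $n^2(t_n-1)\to\beta\pi^2/8$.

(ii) For $c=-1/2$ the best levels and the worst case are
$$f(m)\cos^4\frac{i\pi}{2n+2}\quad(i=1,\dots,n),\qquad t_n=\frac1{\cos^2\frac{\pi}{2n+2}} .$$

**Proof:** (i) Let $u_j$ be the depth with angle $j\pi/(2n)$, $0\le j\le n$, and let $\tau_j$ be the centroid of $[u_{j-1},u_j]$. Put $\alpha=1+\beta\pi^2/(8n^2)$. Lemma 1 gives $L_{u_{j-1}}(\tau_j)=L_{u_j}(\tau_j)\le\alpha G(\tau_j)$. Since $L_0(0)=0$ and $L_\infty$ is constant, we obtain $G\le L_{u_j}\le\alpha G_\tau$ on $[\tau_j,\tau_{j+1}]$ for $0\le j\le n$. Hence $t_n\le\alpha$.

Conversely, fix $0<\eta<\pi/4$. For any $n$ depths, some $[\tau_i,\tau_{i+1}]$ contains an interval $[u,v]$ whose end angles lie in $[\eta,\pi/2-\eta]$ and differ by $d=(\pi/2-2\eta)/(n+1)$. By (4), $w\,(dy/d\theta)^2/G=4\beta$. Taylor's formula at the midpoint $a$ of $[u,v]$ therefore gives, uniformly as $n\to\infty$,
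$$R(u,v)-1\ge(1+o(1))\frac{w(a)(v-u)^2}{8G(a)}=(1+o(1))\frac{\beta d^2}2 .$$
Now let $\eta\to0$.

(ii) Here $\beta=2$, and (6) becomes $D(\vartheta,\theta)=(\cos2\vartheta-\cos2\theta)^2/\sin^22\theta$. Put $\Delta=\pi/(2n+2)$ and let $\tau_i$ have angle $i\Delta$. For $0\le i\le n$ define $u_i$ through its angle $\vartheta_i$ by
$$\cos2\vartheta_i=\frac{\cos((2i+1)\Delta)}{\cos\Delta}.$$
Then $u_0=0$, $u_n=\infty$, and
$$\cos2\vartheta_i-\cos(2i\Delta)=-\tan\Delta\,\sin(2i\Delta),\qquad\cos2\vartheta_i-\cos((2i+2)\Delta)=\tan\Delta\,\sin((2i+2)\Delta).$$
So $u_i\in[\tau_i,\tau_{i+1}]$, and $L_{u_i}=(1+\tan^2\Delta)G_\tau$ on that interval. Thus all ratios in (3) equal $1/\cos^2\Delta$, and Theorem 1 applies. □

## 4. A universal algorithm and its worst case

Let $\alpha_N(f)$ be the infimum of the expected number of iterations over all hats made of at most $N$ tangents. The tangent at the mode need not be among them.

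A density that is bad for one system of levels can be good for a shifted system. The following algorithm exploits this. It has a shift parameter $\xi$, and it needs $f$ only up to a constant factor.

**Algorithm TDRN** ($N\ge4$):

1: (Set-up) Set $M\leftarrow N-3$, $\delta\leftarrow\pi/M$, and choose $\xi\in(0,\delta)$.

1.1: Form the numbers $-\pi/2+\xi+j\delta$, $j=0,\dots,M-1$. Assign the positive ones as angles to the right side, and the absolute values of the negative ones to the left side. Add the angles 0 and $\pi/2$ to both sides.

1.2: For each pair of neighbouring angles $\vartheta<\vartheta'$ of a side, compute $\bar z$ from (7) with $z=\cos^2\vartheta$ and $z'=\cos^2\vartheta'$. Take a tangent at the point of that side where $f(x)=f(m)\bar z^\beta$. If $f$ jumps over this value, take the vertical tangent at the end of the support.

1.3: Let $l$ be the minimum of these tangents and the constant $h(m)$.

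2: Generate $X$ with density proportional to $T^{-1}(l(x))$ by inversion, and generate a uniform random number $V$.

2.1: Return $X$ if $V\,T^{-1}(l(X))\le f(X)$. Otherwise repeat step 2.

Step 1.2 produces at most $M+2$ tangents, so the hat has at most $N$.

**Theorem 3:** Let $-1<c\le0$ and $N\ge4$. Every bounded $T_c$-concave density satisfies
$$\alpha_N(f)\le1+\frac{\pi^2}{6(1+c)(N-3)^2}.\tag{9}$$
More precisely, the right-hand side bounds the average over $\xi\in(0,\delta)$ of the hat area in Algorithm TDRN.

**Proof:** Consider one side, and let $0=u_0<\dots<u_{k+1}=\infty$ be the depths of its angles. Let $W_i$ and $\tau_i$ be the mass and the centroid of $[u_{i-1},u_i]$ for the weight $w$. On this interval $\hat r$ lies below the supporting line at $\tau_i$. Hence
$$\int\hat r\,w\le\sum_iW_i\,r(\tau_i).$$
The sum is linear in $r$, and it equals $\int rw$ for $r=1$ and for $r(y)=y$. For $r=\min(\cdot,a)$ and every $j$, formula (5) gives
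$$\sum_iW_i\min(\tau_i,a)\le\sum_{i\le j}W_i\tau_i+a\sum_{i>j}W_i=L_{u_j}(a).$$

On each side, transport the measure $G(a)\mu(da)$ from $(0,\infty)$ to the angle of $a$, with a minus sign on the left. Together the two sides give a measure $\nu$ on $(-\pi/2,\pi/2)$. By (2) its total mass is at most 1. Let $D^*(\theta)$ be the minimum of $D(\vartheta,|\theta|)$ over the angles $\vartheta$ assigned to the side of $\theta$. From (1) and the last two displays,
$$\text{hat area}\le1+\int D^*(\theta)\,\nu(d\theta).\tag{10}$$

Now let $\xi$ be uniform on $(0,\delta)$. By symmetry it suffices to consider $\theta>0$. Put $\varepsilon=\beta s^2/2$ with $s>0$. If $D(0,\theta)\le\varepsilon$ or $D(\pi/2,\theta)\le\varepsilon$, then $D^*(\theta)\le\varepsilon$ for every $\xi$. Otherwise $\{\vartheta:D(\vartheta,\theta)\le\varepsilon\}$ is a closed interval inside $(0,\pi/2)$, and by Lemma 1 its length is at least $s$. A uniformly shifted lattice of mesh $\delta$ misses it with probability at most $(1-s/\delta)_+$. Consequently
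$$\mathrm E\,D^*(\theta)=\int_0^\infty \mathrm P(D^*(\theta)>\varepsilon)\,d\varepsilon\le\int_0^\delta\Bigl(1-\frac s\delta\Bigr)\beta s\,ds=\frac{\beta\delta^2}6 .$$
Inserting this in (10) proves the theorem. □

**Remark:** The set-up can be made deterministic. Try the $K$ shifts $\xi=(i-\frac12)\delta/K$, $1\le i\le K$, and keep the smallest hat. By Lemma 1, the $j$-th smallest of the $K$ values of $D^*(\theta)$ is at most $\frac\beta2(j\delta/K)^2$. Averaging over $j$ shows that the best of these hats has area at most $1+\frac{\beta\delta^2}6(1+\frac1K)(1+\frac1{2K})$.

**Remark:** Suppose that $f$ vanishes to the left of $m$ and that the cut at $m$ is not counted. Then $N-2$ angles of mesh $\pi/(2(N-2))$ can be used on the right side alone. The same proof gives the bound $1+\beta\pi^2/(24(N-2)^2)$ for $N\ge3$.

The proof of Theorem 3 suggests that the worst density is the one for which $\nu$ is uniform. Define $f_c$ by
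$$x(\theta)=\int_0^\theta\cos^{2-2\beta}\chi\,d\chi,\qquad f_c(x(\theta))=\frac2\pi\cos^{2\beta}\theta,\qquad|\theta|<\frac\pi2,$$
and let it vanish elsewhere. Since $f_c\,dx=\frac2\pi\cos^2\theta\,d\theta$, this is a density. Let $\varphi(x)$ be the depth at $x$, that is, $g(\varphi(x))=f_c(x)/f_c(0)$. By (4),
$$\varphi'(x(\theta))=2\beta\tan\theta,\tag{11}$$
so $f_c$ is $T_c$-concave. Its width has derivative proportional to $\cot\theta$, which gives $\nu(d\theta)=d\theta/\pi$. The two main cases are
$$f_0(x)=\frac2\pi\cos^2x\quad\Bigl(|x|<\frac\pi2\Bigr),\qquad f_{-1/2}(x)=\frac2{\pi(1+x^2)^2}.$$

**Theorem 4:** Let $-1<c\le0$.

(i) Divide the support of $f_c$ into at most $N$ intervals. Any function that dominates $f_c$ and equals $T_c^{-1}$ of an affine function on each interval has area at least
$$1+\frac{\beta\pi^2}{6N^2}\left(1-\frac{700\beta}N\right).$$
Consequently, with the supremum taken over all bounded $T_c$-concave densities,
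$$\sup_f\alpha_N(f)=1+\frac{\pi^2}{6(1+c)N^2}+O(N^{-3}),\tag{12}$$
where the implied constant depends on $c$.

(ii) If a bounded $T_c$-concave density $f$ does not arise from $f_c$ by a change of location and scale, then
$$\limsup_{N\to\infty}N^2(\alpha_N(f)-1)<\frac{\pi^2}{6(1+c)} .$$

**Proof:** (i) We may assume $N>700\beta$. We work with $g(\varphi)=\frac\pi2f_c$, which has area $\pi/2$. For a compact interval $J=[\theta_1,\theta_2]\subset(-\pi/2,\pi/2)$ put
$$E(J)=\inf_\ell\int_{x(J)}(\varphi-\ell)\,w(\varphi)\,dx,$$
where $\ell$ ranges over the affine functions with $\ell\le\varphi$ on $x(J)$. The function $g$ is convex, also when continued to negative depths. Hence a single piece $g(\ell)$ of the hat has excess area at least $E(J)$ over $x(J)$. The definition also shows that $E(J)$ is at least the sum of its values on non-overlapping subintervals.

We first bound $E(J)$. The infimum is attained by the tangent of $\varphi$ at the centroid $x(\theta_0)$ for the weight $w(\varphi)\,dx=\cos^{2\beta}\theta\,d\theta$. Integrating the derivative of (11) twice gives
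$$E(J)=2\beta\iiint e^Q\,d\omega\,d\chi\,d\theta,\qquad Q=2\log\frac{\cos\chi}{\cos\omega}+2\beta\log\frac{\cos\theta}{\cos\chi}.$$
The integral runs over the two simplices $\theta_0<\omega<\chi<\theta<\theta_2$ and $\theta_1<\theta<\chi<\omega<\theta_0$.

Put $d=|J|$, $p=\theta_2-\theta_0$, $p'=\theta_0-\theta_1$, $\lambda=\tan\theta_0$ and $S=\max_J\cos^{-2}\theta$. Then $\lambda^2\le S$, and the derivative of $\log\cos$ differs from $-\lambda$ by at most $Sd$ on $J$. The first simplex has volume $p^3/6$, and on it both $\chi-\omega$ and $\theta-\chi$ have mean $p/4$. The second has volume $p'^3/6$, and the means are $-p'/4$. From $e^Q\ge1+Q$ and $(1+\beta)/2\le\beta$ we get
$$\frac3\beta E(J)\ge p^3+p'^3-\beta\sqrt S\,|p^4-p'^4|-\beta Sd\,(p^4+p'^4).$$
Write $p=d/2+\sigma$. Then
$$p^3+p'^3=\frac{d^3}4+3d\sigma^2,\qquad|p^4-p'^4|\le2|\sigma|d^3,\qquad p^4+p'^4\le d^4 .$$
Since $3d\sigma^2-2\beta\sqrt S|\sigma|d^3\ge-\beta^2Sd^5/3$, it follows that
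$$\frac{12}\beta E(J)\ge d^3-6\beta^2Sd^5.\tag{13}$$

Now set $\delta=\pi/N$, $b=36\beta\delta<1$ and $\Omega=\{\theta:\cos\theta\ge b\}$. We claim that every interval $J\subset\Omega$ satisfies
$$\frac{12}\beta E(J)\ge3\delta^2|J|-2\delta^3-6144\,\beta^2\delta^4\int_J\frac{d\theta}{\cos^2\theta}.\tag{14}$$
If $d\le4\delta$, the cosine varies on $J$ by a factor of at most 2, so $Sd\le4\int_J\cos^{-2}\theta\,d\theta$. Then (14) follows from (13) and $d^3\ge3\delta^2d-2\delta^3$. If $d>4\delta$, cut $J$ into parts with lengths $d_i\in[2\delta,4\delta]$. As $d_i^3\ge3\delta^2d_i$, each part satisfies (14) without the term $-2\delta^3$, and we add these inequalities.

The pieces of the hat divide $\Omega$ into at most $N$ intervals. We have $|\Omega|\ge\pi(1-b)$ and $\int_\Omega\cos^{-2}\theta\,d\theta\le2/b$. Summing (14) shows that the excess area is at least
$$\frac\beta{12}\left(3\pi\delta^2(1-b)-2\pi\delta^2-\frac{12288\,\beta^2\delta^4}b\right)\ge\frac{\beta\pi\delta^2}{12}(1-217\beta\delta).$$
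Division by $\pi/2$ gives the lower bound, because $217\pi<700$. Together with (9) it yields (12).

(ii) Normalize $f$ so that $m=0$ and $f(m)=1$. Suppose that $\nu$ is the uniform probability measure. Then (2) forces $r(0)=0$ and $\mu(\{\infty\})=0$ on both sides, and $\nu$ determines the rest of $\mu$. By (1), $f$ is then the rescaled $f_c$. Hence, under our hypothesis, $\nu$ is a different measure.

It follows that there is a continuous positive probability density $\kappa$ on $[-\pi/2,\pi/2]$ with
$$\int\kappa^{-2}\,d\nu<\pi^2 .$$
If $\nu$ has mass less than 1, take $\kappa=1/\pi$. Otherwise there is a continuous $\psi$ with $\int\psi\,d\theta=0$ and $\int\psi\,d\nu>0$, and we take $\kappa=(1+\eta\psi)/\pi$ with small $\eta>0$.

In step 1.1 of Algorithm TDRN use the $(U+j)/M$-quantiles of $\kappa$, $j=0,\dots,M-1$, with $U$ uniform on $(0,1)$. Inequality (10) remains valid. An interval of length at least $s_M=1/(M\min\kappa)$ almost surely contains one of these points. Let $\omega_M\to0$ be the modulus of continuity of $\kappa$ at $s_M$. An interval of length $s\le s_M$ that contains $\theta$ is missed with probability at most $(1-Ms(\kappa(\theta)-\omega_M))_+$. For large $M$, the calculation in the proof of Theorem 3 therefore gives
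$$\mathrm E\,D^*(\theta)\le\frac\beta{6M^2(\kappa(\theta)-\omega_M)^2}.$$
By (10), $\limsup N^2(\alpha_N(f)-1)\le\frac\beta6\int\kappa^{-2}\,d\nu<\beta\pi^2/6$. □

## 5. Comparison of the bounds

Table 1 lists the guarantees for small $N=2n+1$, rounded to three decimals. The column $N=3$ is the result of [9]. The values $t_2,t_3,t_4$ for the logarithm are numerical solutions of (3) and are not used in any proof.

**Table 1**

| $T$ | bound | $N=3$ | $N=5$ | $N=7$ | $N=9$ |
|---|---|---|---|---|---|
| $\log x$ | best prescribed levels, $t_n$ | 1.582 | 1.190 | 1.096 | 1.058 |
| $\log x$ | Theorem 3 | – | 1.411 | 1.103 | 1.046 |
| $-1/\sqrt x$ | best prescribed levels, $t_n$ | 2 | 1.333 | 1.172 | 1.106 |
| $-1/\sqrt x$ | Theorem 3 | – | 1.822 | 1.206 | 1.091 |

For log-concave densities, five tangents already remove about two thirds of the worst-case excess of the three-tangent method. They are placed at the mode and at the levels $0.698f(m)$ and $0.160f(m)$ on each side. By (9), 16 tangents suffice for fewer than 1.01 expected iterations for every log-concave density.

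Theorems 2 and 4 also measure the cost of prescribing the levels. The worst-case excess is asymptotically $\beta\pi^2/(2N^2)$ for the best prescribed levels and $\beta\pi^2/(6N^2)$ for free tangents. The ratio is 3 for every $c\in(-1,0]$.

The case $c=-1/2$ has a geometric counterpart. Here the ratio-of-uniforms region of $f$ is convex, and circumscribed polygons correspond to hats [12]. Every plane convex body lies in an $N$-gon with area ratio at most $\frac{N-2}\pi\tan\frac\pi{N-2}$ for $N\ge5$ (Fejes Tóth [6]), and in one with ratio at most $1/\cos(\pi/N)$ (Ismailescu [11]); see the survey in [8]. These polygons depend on the shape of the body, and they give better bounds for $\alpha_N$ than (9). The density $f_{-1/2}$ corresponds to an ellipse. So for this one value of $c$ the leading term in (12) is classical. The polygon bounds do not cover prescribed levels, and they give no result for other $T_c$-hats, in particular for the piecewise exponential ones.

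## 6. Conclusions

The three-tangent bound of transformed density rejection is the first of a sequence of exact minimax constants. For every admissible transformation and given $f(m)$, these constants and their levels are determined by (3). For the family $T_c$, $-1<c\le0$, shifting the levels reduces the worst-case excess by an asymptotic factor of three, and no placement of the tangents improves the resulting leading term. The raised cosine is asymptotically the unique worst log-concave density.

We have not determined $\sup_f\alpha_N(f)$ exactly for finite $N\ge3$, nor the coefficient of $N^{-3}$ in (12). The constant 700 in Theorem 4 was not optimized.
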